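# Question-Wise Privacy and Near-Optimal Randomized Response Procedures for Marginal Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surveys with several sensitive questions commonly randomize each answer separately. Changing one answer then changes the probability of any response by at most a factor $\gamma$, a guarantee that we call question-wise privacy. We study how accurately marginal tables can be estimated under this guarantee when the answers may be randomized jointly. Call a procedure *crosswise* if it collapses categories at random, groups the questions at random into blocks, and reports one randomized sum per block. We prove that for every question-wise private procedure there is a crosswise procedure, with the same $\gamma$, whose minimax $\ell_1$ risk is at most $C_r$ times as large, simultaneously for all tables of at most $r$ questions and all sample sizes. The constant depends only on $r$. This gives the minimax rate for every collection of tables of bounded order. For estimating all $r$-way tables of $d$ binary questions, with squared error loss and fixed $\gamma$, we determine the large-sample minimax risk for every $r$, up to a factor polynomial in $d$. When $r/d\to\rho>0$, separate randomization has the optimal exponential rate if and only if $\rho\le\{(\gamma-1)/(\gamma+1)\}^2$.

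**Key words and Phrases:** Bayes factor; complete class; contingency table; crosswise model; minimax risk; per-attribute differential privacy.

## 1. Introduction

Randomized response (RR), introduced by Warner (1965), protects a respondent by perturbing the answers before the data collector sees them. Most of its optimality theory treats the whole record as one categorical variable. In applications, however, each answer is often randomized separately (e.g., Gouweleeuw et al., 1998; Rizvi and Haritsa, 2002). This is costly for cross-tabulation, because the noise multiplies across the questions in a table. Our objective is to find how much of that cost is forced by the privacy guarantee, and which procedures avoid the rest.

Let $X=(X_1,\dots,X_d)$ be a respondent's true answers, where $X_i$ has $k_i\ge2$ categories, and let $\pi$ be the unknown distribution of $X$. For $A\subseteq[d]=\{1,\dots,d\}$, the marginal table $\pi_A$ is the distribution of $X_A$. An RR procedure is a transition probability matrix $P$, with finitely many responses $z$ and entries $P(z|x)$. We discard responses that never occur. The procedure is applied independently to $n$ respondents drawn independently from $\pi$.

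Our starting point is the following criterion and its characterization.

**Definition 1.1.** (Chai and Nayak, 2017) *Let $h:[0,1]\to[0,1]$ satisfy $h(a)\ge a$. A procedure protects a property $Q$ of $X$ against a prior $\alpha$ if $P_\alpha(Q|z)\le h(P_\alpha(Q))$ for every response $z$ of positive probability. It provides strict privacy if this holds for all $Q$ and $\alpha$.*

Throughout, we write
$$\gamma=\inf_{0<a<1}\frac{(1-a)h(a)}{a(1-h(a))},\qquad \tau=\frac{\gamma-1}{\gamma+1},$$
and assume $1<\gamma<\infty$.

**Theorem 1.1.** (Chai and Nayak, 2017, Theorem 3.1) *A procedure provides strict privacy if and only if its parity $\eta(P)=\max_{z,x,x'}P(z|x)/P(z|x')$ is at most $\gamma$.*

Chai and Nayak also identified the admissible procedures under this constraint; see also Kairouz et al. (2016) and Nam et al. (2026). They regarded the protection of every property as too demanding, noted that it excludes cell collapsing, and asked for a theory that protects only selected properties. For a questionnaire, the natural selection is the properties of single answers. We shall see that this selection alone changes nothing. If the priors are also required to make the answers independent, we obtain exactly the guarantee of separate randomization.

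That guarantee is known as per-attribute differential privacy (Ghazi et al., 2023). It is a case of metric privacy (Chatzikokolakis et al., 2013) and of the context-aware local privacy of Acharya et al. (2020), who solved the estimation problem for two other cases. The closest results on joint distributions concern subclasses of the procedures that it allows. Amorino and Gloter (2025) obtained minimax rates when each component passes through its own channel. A joint moment of $r$ components then needs a sample size of order $\tau^{-2r}$. Cormode et al. (2018) and Edmonds et al. (2020) studied marginals and linear queries under strict privacy. To our knowledge, the minimax rates over all jointly randomized procedures have not been determined, even for general collections of two-way tables.

Section 2 gives the criterion and defines crosswise procedures. Section 3 contains our main tool, Theorem 3.1, which shows that random partitions of the questions account, up to a constant factor, for all attainable information about low-order interactions. In Section 4, we deduce the complete class result, Theorem 4.1, and find when separate randomization is optimal, Theorem 4.2. Section 5 discusses limitations, and the longer proofs are in the Appendix.

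## 2. A Question-Wise Criterion

Call two records *neighbors* if they differ in exactly one answer.

**Definition 2.1.** *A procedure is question-wise private at level $\gamma$ if*
$$P(z|x)\le\gamma P(z|x')\quad\text{for all $z$ and all neighbors $x,x'$.}\tag{2.1}$$

The next result connects (2.1) with Definition 1.1. Part (b) is a version of the known Bayesian interpretation of differential privacy under independence (Kifer and Machanavajjhala, 2014).

**Proposition 2.1.** *Let $\mathcal Q$ consist of all properties that depend on a single answer.*

*(a) $P$ protects every $Q\in\mathcal Q$ against all priors if and only if $\eta(P)\le\gamma$.*

*(b) $P$ protects every $Q\in\mathcal Q$ against all priors with independent answers if and only if (2.1) holds.*

*Proof.* Any two distinct records $x,x'$ are separated by a property in $\mathcal Q$ and by its complement. Taking priors on $\{x,x'\}$ and applying Theorem 1.1 to these two columns gives necessity in (a). If $x,x'$ are neighbors, these priors have independent answers, which gives necessity in (b).

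Sufficiency in (a) follows from Theorem 1.1. For (b), averaging $P(z|x)$ over the prior for the answers other than $X_i$ produces a procedure for $X_i$ with parity at most $\gamma$. Apply Theorem 1.1 to that procedure. □

Question-wise privacy is weaker than strict privacy. Against a prior with dependent answers, it bounds the Bayes factors only by $\gamma^d$. Separate randomization has the same limitation.

Warner's procedure at level $\gamma$ reports a sign correctly with probability $\gamma/(\gamma+1)$, so the report has mean $\tau$ times the true sign. Its analogue for $g$ values is the *gamma-diagonal* procedure, which reports the true value with probability $\gamma/(\gamma+g-1)$ and each other value with probability $1/(\gamma+g-1)$.

**Definition 2.2.** *Let $g=\lceil\gamma\rceil$. A crosswise procedure at level $\gamma$ is specified by a distribution on partitions of $[d]$. Each respondent does the following.*

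1. *Draw a partition $\mathcal B$ from this distribution.*
2. *Give each category $a$ of each question $i$ an independent uniform label $H_i(a)\in\mathbb Z_g$.*
3. *For each block $B\in\mathcal B$, compute $H_B(X)=\sum_{i\in B}H_i(X_i)\bmod g$, and independently apply the gamma-diagonal procedure to it, obtaining $Z_B$.*
4. *Report $\mathcal B$, the maps $H_i$, and the values $Z_B$.*

Changing one answer affects only one block sum, so (2.1) holds. The name refers to the crosswise model of Yu et al. (2008), in which a respondent says only whether two answers agree. Step 2 is random cell collapsing, and for $d=1$ the procedure is the local hashing method of Wang et al. (2017).

## 3. Characterization of Attainable Information

In this section, $X\in\{-1,1\}^d$. Write $\chi_S(x)=\prod_{i\in S}x_i$ and $m_S(\nu)=E_\nu\chi_S(X)$. The symbol $C_r\ge1$ denotes a constant depending only on $r$, which may change between occurrences.

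Let $\mathcal K$ be the set of distributions $\nu$ with $\nu(x)\le\gamma\nu(x')$ for all neighbors. Equivalently,
$$|E_\nu(X_i\mid X_j,\ j\ne i)|\le\tau\quad\text{for all }i.\tag{3.1}$$
In particular, $|m_S(\nu)|\le\tau$ for $S\ne\emptyset$. Condition (3.1) is preserved on the remaining coordinates when we condition on some coordinates or sum them out.

If $X$ is uniform and $P$ satisfies (2.1), every posterior distribution belongs to $\mathcal K$. The numbers $e_S=E[\{E(\chi_S(X)|Z)\}^2]$, which measure the information in $Z$ about the interactions, therefore form a vector in
$$\mathcal E=\operatorname{conv}\{(m_S(\nu)^2)_{S\ne\emptyset}:\nu\in\mathcal K\}.$$

For a partition $\mathcal B$ of $[d]$, define
$$v_S(\mathcal B)=\begin{cases}\tau^{2j}&\text{if $S$ is a union of $j$ blocks of $\mathcal B$,}\\0&\text{if $S$ is not a union of blocks.}\end{cases}$$
Applying Warner's procedure to $\chi_B(X)$ for each block $B$ gives $e_S=v_S(\mathcal B)$. Thus $(Ev_S(\mathcal B))_S\in\mathcal E$ for every random partition. At any fixed order, these vectors dominate all of $\mathcal E$ up to a constant.

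**Theorem 3.1.** *For every $r$ there is a constant $C_r$ with the following property. For all $d$, $\gamma$ and $e\in\mathcal E$, there is a random partition $\mathcal B$ such that*
$$e_S\le C_r\,Ev_S(\mathcal B)\quad\text{for all }1\le|S|\le r.\tag{3.2}$$

No weak dependence condition is imposed beyond (3.1), and $\tau^2d$ may be arbitrarily large. We prove the theorem through three lemmas. The first two construct random partitions.

**Lemma 3.1.** *Let $w_B\ge0$ be given for $1\le|B|\le r$, with $\sum_{B\ni i}w_B\le D\tau^2$ for all $i$, where $D\ge1$. There is a random partition $\mathcal B$ such that*
$$Ev_S(\mathcal B)\ge\tfrac12(2rD)^{-r}\,w_{B_1}\cdots w_{B_j}$$
*whenever $1\le|S|\le r$ and $B_1,\dots,B_j$ partition $S$.*

*Proof.* Select each $B$ independently with probability $w_B/(2rD\tau^2)$. Keep as blocks the selected sets that meet no other selected set, and make the remaining questions singletons.

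The selection probabilities of all sets meeting $S$ add to at most $1/2$. So, with probability at least $\frac12\prod_l\{w_{B_l}/(2rD\tau^2)\}$, the selected sets meeting $S$ are exactly $B_1,\dots,B_j$. In that event, $v_S=\tau^{2j}$. □

**Lemma 3.2.** *For every random partition $\mathcal B$ there is a random partition $\mathcal B'$ such that*
$$\prod_{l=1}^jEv_{B_l}(\mathcal B)\le C_r\,Ev_S(\mathcal B')$$
*whenever $|S|\le r$, $1\le j\le r$, and $B_1,\dots,B_j$ are nonempty, possibly overlapping, sets with union $S$.*

*Proof.* Take independent copies $\mathcal B_1,\dots,\mathcal B_r$ of $\mathcal B$. The left side equals $E\prod_lv_{B_l}(\mathcal B_l)$.

Given the copies, call $U$ *linked* if $|U|\le r$ and $U$ is the union of a family of their blocks whose intersection graph is connected. Join two questions when they share a block of size at most $r$. This graph has degree less than $r^2$, and linked sets are connected in it. Hence each question belongs to at most $D$ linked sets, with $D$ depending only on $r$. Apply Lemma 3.1 with $w_U=\tau^2$ for linked sets and $w_U=0$ otherwise, and call the result $\mathcal B'$.

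If $\prod_lv_{B_l}(\mathcal B_l)>0$, the blocks composing the $B_l$ have union $S$. Their connected components partition $S$ into linked sets $U_1,\dots,U_t$, where $t$ is at most the number of blocks used. Therefore
$$\prod_lv_{B_l}(\mathcal B_l)\le\tau^{2t}=w_{U_1}\cdots w_{U_t}.$$
Lemma 3.1 and averaging over the copies complete the proof. □

The third lemma splits a moment of order $r$ into two parts. One fits within a budget of $\tau^2$ per question. The other is controlled by lower-order moments of conditional distributions, which can be chosen without reference to $S$.

**Lemma 3.3.** *Let $r\ge2$, $\tau\le2^{-r-1}$ and $\nu\in\mathcal K$. There are numbers $w_S\ge0$, for $|S|=r$, with $\sum_{S\ni i}w_S\le\tau^2$ for all $i$, and random elements $\nu_1,\dots,\nu_{r-1}$ of $\mathcal K$, taking finitely many values, such that*
$$m_S(\nu)^2\le C_r\,(w_S+EN_S^2)\quad\text{for all }|S|=r.\tag{3.3}$$
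*Here $\mu_B=\max_l|m_B(\nu_l)|$, and $N_S$ is the largest product $\mu_{B_1}\cdots\mu_{B_j}$ over $j\le r$ and nonempty proper subsets $B_1,\dots,B_j$ of $S$ with union $S$.*

The proof is in the Appendix. It combines a martingale expansion with conditioning on a random set of coordinates. The latter device was used to reduce correlations by Montanari (2008) and Raghavendra and Tan (2012).

*Proof of Theorem 3.1.* Since random partitions can be mixed, it suffices to take $e_S=m_S(\nu)^2$. The partition into singletons works if $r=1$, or if $\tau>2^{-r-1}$. Otherwise, use induction on $r$ and apply Lemma 3.3.

Condition on $\nu_1,\dots,\nu_{r-1}$. Since $\mu_B^2\le\sum_lm_B(\nu_l)^2$, the induction hypothesis gives a random partition with $\mu_B^2\le rC_{r-1}Ev_B$ for all $1\le|B|<r$. Lemma 3.2 then gives one with $N_S^2\le C_rEv_S$ for all $|S|=r$. Removing the conditioning, we obtain a random partition with $EN_S^2\le C_rEv_S$.

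Lemma 3.1 gives a second random partition with $w_S\le C_rEv_S$. The induction hypothesis for $\nu$ gives a third that handles $|S|<r$. By (3.3), their equal mixture satisfies (3.2). □

## 4. Comparison of Data Utility

We return to arbitrary numbers of categories. For binary questions, our lower bounds also cover surveys that adapt to earlier responses or revisit respondents.

**Definition 4.1.** *An interactive survey at level $\gamma$ has a transcript $z$, taking finitely many values, whose probability given the $n$ records is $\prod_{t=1}^nf_{z,t}(x^{(t)})$. Each factor is positive and satisfies $f_{z,t}(x)\le\gamma f_{z,t}(x')$ for neighbors $x,x'$.*

The product form holds whenever each respondent uses only their own record, private randomness and the earlier messages. The condition on the factors is then question-wise privacy of the whole transcript.

### 4.1. A Complete Class up to a Constant Factor

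For nonempty $A$, let
$$R_n(P,A)=\inf_{\hat\pi_A}\sup_\pi E\|\hat\pi_A-\pi_A\|_1,\qquad \kappa_A=\prod_{i\in A}k_i\max\{1,k_i/\gamma\}.$$
Estimates need not be probability vectors, and a positive number divided by zero is read as $\infty$.

**Theorem 4.1.** *For every $r$ there is a constant $C_r$ such that the following hold for all $d$, $k_1,\dots,k_d$ and $\gamma$.*

*(a) For every question-wise private procedure $P$ at level $\gamma$, there is a crosswise procedure $P'$ at level $\gamma$ with*
$$R_n(P',A)\le C_rR_n(P,A)\quad\text{for all $n\ge1$ and all }1\le|A|\le r.$$

*(b) If all questions are binary, then for every interactive survey of $n$ respondents at level $\gamma$, there is a crosswise procedure $P'$ at level $\gamma$ such that $R_n(P',A)$ is at most $C_r$ times the survey's minimax $\ell_1$ risk for $\pi_A$, for all $1\le|A|\le r$.*

In (a), one procedure $P'$ serves all tables and sample sizes. The proof uses the next two lemmas, the first of which is proved in the Appendix.

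**Lemma 4.1.** *For every $P$ satisfying (2.1), there is $e\in\mathcal E$ such that, for all $n$ and nonempty $A$,*
$$R_n(P,A)\ge\frac18\min\Big\{1,\Big(\frac{9^{-|A|}\kappa_A}{ne_A}\Big)^{1/2}\Big\}.\tag{4.1}$$
*For binary questions, the same holds for an interactive survey of $n$ respondents, with $e$ depending on the survey.*

**Lemma 4.2.** *For every random partition $\mathcal B$, there is a crosswise procedure $P'$ such that, for all $n$ and nonempty $A$,*
$$R_n(P',A)\le\min\Big\{1,\Big(\frac{180^{|A|}\kappa_A}{nEv_A(\mathcal B)}\Big)^{1/2}\Big\}.\tag{4.2}$$

*Proof.* The zero estimate has loss 1. If $\gamma>2$, replace $\mathcal B$ by the partition into singletons, for which $v_A\ge9^{-|A|}$. It then suffices to prove the second bound with 20 in place of 180, assuming that $Ev_A>0$ and that either $\gamma\le2$ or all blocks are singletons.

The gamma-diagonal procedure reports the truth with probability $\omega=(\gamma-1)/(\gamma+g-1)$ and otherwise reports a uniform value. Note that $\omega\ge\tau/2$ and $g-1\ge\gamma/2$. For a block $B$ and a cell $a$ of its table, put
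$$U_B(a)=\frac{g\,\mathbf 1\{Z_B=H_B(a)\}-1}{\omega(g-1)}.$$
If $X_B\ne a$, then $Z_B-H_B(a)$ is uniform on $\mathbb Z_g$. Consequently, given $X$ and $\mathcal B$,
$$EU_B(a)=\mathbf 1\{X_B=a\},\qquad EU_B(a)^2\le\frac{\mathbf 1\{X_B=a\}}{\omega}+\frac1{\omega^2(g-1)}.$$
With $K_B=\prod_{i\in B}k_i$ and $L_B=\prod_{i\in B}\max\{1,k_i/\gamma\}$, this gives
$$\sum_aEU_B(a)^2\le10\tau^{-2}\max\{1,K_B/\gamma\}\le20^{|B|}\tau^{-2}L_B.$$

For a cell $a$ of table $A$, define
$$U(a)=\frac{v_A(\mathcal B)}{Ev_A(\mathcal B)}\prod_{B\in\mathcal B,\ B\subseteq A}U_B(a_B).$$
The factors are independent given $X$ and $\mathcal B$. Hence $EU(a)=\pi_A(a)$ and $\sum_aEU(a)^2\le20^{|A|}L_A/Ev_A(\mathcal B)$. Average $U(a)$ over the respondents and apply the Cauchy–Schwarz inequality over the $K_A$ cells. Since $\kappa_A=K_AL_A$, the bound follows. □

*Proof of Theorem 4.1.* Take $e$ from Lemma 4.1, a random partition for $e$ from Theorem 3.1, and $P'$ from Lemma 4.2. Then compare (4.1) with (4.2). □

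The same three results give the minimax rate for any collection of tables.

**Corollary 4.1.** *Let $\mathcal F$ be a nonempty family of nonempty sets of at most $r$ questions. Up to factors depending only on $r$,*
$$\inf_P\max_{A\in\mathcal F}R_n(P,A)\asymp\inf_{\mathcal B}\max_{A\in\mathcal F}\min\Big\{1,\Big(\frac{\kappa_A}{nEv_A(\mathcal B)}\Big)^{1/2}\Big\},$$
*where $P$ ranges over procedures satisfying (2.1) and $\mathcal B$ over random partitions.*

**Remark 4.1.** For binary questions and tables of exactly $r\ge2$ questions, the rate has the form $\min\{1,(N/n)^{1/2}\}$. Separate Warner randomization has $N\asymp\tau^{-2r}$. Two examples show what is possible with joint randomization.

(i) Suppose each question occurs in exactly $\Delta$ tables and any two tables share at most one question. Then $N\asymp\min\{\Delta\tau^{-2},\tau^{-2r}\}$. There are $d\Delta/r$ tables, and each nonsingleton block lies in at most one, so the average of $v_A$ is at most $r\tau^2/\Delta+\tau^{2r}$. The two terms are attained, up to constants, by Lemma 3.1 with $w_A=\tau^2/\Delta$ for $A\in\mathcal F$ and by singletons.

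(ii) Suppose $\Delta$ tables share one question and are otherwise disjoint. Then $N\asymp\min\{\Delta\tau^{-2},\tau^{-4}\}$. At most one table can be a single block, so the average of $v_A$ is at most $\tau^2/\Delta+\tau^4$. The first term is attained by making a random table a block. The second is attained by making blocks of the common question and of the remainder of each table.

### 4.2. Optimality of Separate Randomization

We now let $r$ grow with $d$. Assume that the $d\ge2$ questions are binary and that all $r$-way tables are wanted. For a sequence of surveys, one for each $n$, define
$$V=\liminf_{n\to\infty}\;n2^r\max_{|A|=r}\inf_{\hat\pi_A}\sup_\pi E\|\hat\pi_A-\pi_A\|_2^2.$$
Let $V^*$ be the infimum of $V$ over sequences of interactive surveys at level $\gamma$. Let $V_{\rm sep}$ be its value when Warner's procedure at level $\gamma$ is applied separately to each answer. Put
$$p=\frac{\tau^2}{1+\tau^2},\qquad M_s=(1+\tau^2)^d\max_{p\le b\le1-p}b^s(1-b)^{d-s},\qquad \Sigma=\sum_{s=1}^r\binom rs\frac1{M_s}.$$
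Note that $M_s=\tau^{2s}$ for $s\le pd$.

We shall use the following *augmented procedure*. Draw $\beta$ uniformly from $[0,1]$, and include each question independently in a set $T$ with probability $\beta$. Report $T$, a Warner version $Z_i$ of each $X_i$ at level $\gamma^{1-1/d}$, and a Warner version $Z_0$ of $\chi_T(X)$ at level $\gamma^{1/d}$. This procedure satisfies (2.1) and does not depend on $r$.

**Theorem 4.2.** *(a) For $1\le r\le d$, we have $V_{\rm sep}=(1+\tau^{-2})^r-1$ and*
$$\frac{\Sigma}{d+1}\le V^*\le\frac{16d^2(d+1)}{\tau^2}\,\Sigma.$$
*The augmented procedure satisfies the upper bound.*

*(b) For fixed $\gamma$ and $d\to\infty$, $V_{\rm sep}/V^*\to1$ uniformly over $1\le r\le\tau^4d/25$.*

*(c) For fixed $\gamma$, $d\to\infty$ and $r/d\to\rho\in(0,1]$, the quantity $d^{-1}\log(V_{\rm sep}/V^*)$ has a limit, which is zero if $\rho\le\tau^2$ and positive otherwise. For $r=d$, $(V^*)^{1/d}\to4/(1+\tau^2)$.*

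For example, take $\gamma=3$ and the full table. Separate randomization has $V=5^d-1$, whereas the augmented procedure has $V=3.2^{\,d+o(d)}$, which is optimal. Thus, one extra question, using a fraction $1/d$ of $\log\gamma$, gives an exponential gain.

Define
$$\bar e_s=\max_{\nu\in\mathcal K}\binom ds^{-1}\sum_{|S|=s}m_S(\nu)^2.$$
The following two lemmas are proved in the Appendix.

**Lemma 4.3.** *We have $V^*\ge\sum_{s=1}^r\binom rs/\bar e_s$ and $V_{\rm sep}\ge\sum_{s=1}^r\binom rs\tau^{-2s}$.*

**Lemma 4.4.** *For $1\le s\le d$, $\bar e_s\le(d+1)M_s$. For fixed $\gamma$ and $d\to\infty$, $\bar e_s\le(1+o(1))\tau^{2s}$ uniformly over $1\le s\le\tau^4d/25$.*

*Proof of Theorem 4.2.* Write $\theta_S=E_\pi\chi_S(X)$, and define $\hat\theta_S$ in the same way from $\hat\pi_A$. Parseval's identity gives
$$2^r\|\hat\pi_A-\pi_A\|_2^2=\sum_{S\subseteq A}(\hat\theta_S-\theta_S)^2.\tag{4.3}$$
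Under separate randomization, $\tau^{-|S|}\chi_S(Z)$ is unbiased for $\theta_S$, with second moment $\tau^{-2|S|}$. Together with Lemmas 4.3 and 4.4, this proves the formula for $V_{\rm sep}$, the lower bound in (a), and (b).

Now consider the augmented procedure. As $\tau=\tanh(\frac12\log\gamma)$, concavity shows that its two levels have mean factors $\tau_0\ge\tau/d$ and $\tau_1\ge\tau(1-1/d)$. Given $T$, the sign $Z_0\prod_{i\in S\triangle T}Z_i$ has mean $a_T\theta_S$, where $a_T=\tau_0\tau_1^{|S\triangle T|}$. Multiplying it by $a_T/Ea_T^2$ gives an unbiased estimate with second moment $1/Ea_T^2$. Since $(1-1/d)^{2d}\ge1/16$, for $|S|=s$ we have
$$Ea_T^2\ge\frac{\tau^2}{16d^2}\int_0^1\{\beta+(1-\beta)\tau^2\}^s\{1-\beta+\beta\tau^2\}^{d-s}\,d\beta.$$
The integrand has maximum $M_s$, and its $d$th root is nonnegative and concave. Its integral is therefore at least $M_s/(d+1)$. By (4.3), this proves the upper bound in (a).

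For (c), write $M_s=\tau^{2s}e^{d\psi(s/d)}$, where
$$\psi(x)=\max_{p\le b\le1-p}\Big\{x\log\frac bp+(1-x)\log\frac{1-b}{1-p}\Big\}.$$
This function is continuous, zero on $[0,p]$, and positive on $(p,1]$. Also,
$$\frac{\Sigma}{(1+\tau^{-2})^r}=\sum_{s=1}^r\binom rs(1-p)^sp^{r-s}e^{-d\psi(s/d)}.$$
By (a) and Stirling's formula, the limit in (c) is
$$\min_{0\le y\le1}\{\rho\,\mathrm{KL}(y\,\|\,1-p)+\psi(\rho y)\},$$
where KL is the Bernoulli Kullback–Leibler divergence. It vanishes exactly when $\rho(1-p)\le p$, that is, when $\rho\le\tau^2$.

Finally, $M_s\ge\{(1+\tau^2)/2\}^d$ for all $s$, with equality up to a factor 2 at $s=\lfloor d/2\rfloor$. Hence $\Sigma^{1/d}\to4/(1+\tau^2)$ when $r=d$. □

## 5. Discussion

For marginal tables of bounded order, designing a question-wise private survey reduces, up to a constant factor, to deciding how to group the questions. Random cell collapsing and the gamma-diagonal procedure supply the rest. The gain over separate randomization can be a power of $1/\tau$, so it matters most when the protection for each answer is strong. When all tables of a given order are wanted from many binary questions, separate randomization is asymptotically optimal at low orders and exponentially wasteful beyond the fraction $\tau^2$ of the questions.

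The constant $C_r$ from our induction is large and grows rapidly. Theorem 4.1 therefore identifies rates and the form of good procedures, but does not give numerical efficiencies. We also give no efficient algorithm for the optimization in Corollary 4.1, and we do not know whether Theorem 4.2(b) extends to all $r/d$ below $\tau^2$. Unequal privacy levels across questions, and estimands other than marginal tables, remain to be studied.

## 6. Appendix: Proofs

**Proof of Lemma 3.3.** Let $X\sim\nu$, let $u_1,\dots,u_d$ be uniform on $[0,1]$, and let $t_1,\dots,t_{r-1}$ be uniform on $[0,1/2]$, all independent.

*Step 1: the distributions $\nu_l$.* Put $I=\{j:u_j>1/2\}$ and $R_l=\{j:u_j<t_l\}$. Given $u$ and $t$, let $\nu_l$ be the conditional distribution of $X_I$ given $X_{R_l}$, extended by independent uniform signs outside $I$. By (3.1), $\nu_l\in\mathcal K$. It has finitely many possible values.

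*Step 2: the numbers $w_S$.* Fix $i$ and $u$, and order the coordinates other than $i$ by their $u$-values. For $j\ne i$, let $b_j$ be the conditional mean of $X_j$ given the coordinates that precede it. Put $\xi_j=X_j-b_j$ and $\xi_T=\prod_{j\in T}\xi_j$. For every $s\ge0$ and all real coefficients $a_T$ indexed by subsets of $[d]\setminus\{i\}$,
$$E\Big(\sum_{|T|=s}a_T\xi_T\Big)^2\le\sum_{|T|=s}a_T^2.\tag{6.1}$$
To see this for $s\ge1$, group the sets by their last element and write the sum as $\sum_j\xi_jF_j$. Each $F_j$ depends only on earlier coordinates, and $\xi_j$ has conditional mean zero and conditional variance at most one. The left side is thus at most $\sum_jEF_j^2$. Each $F_j$ is a sum of the same form with $s-1$ in place of $s$, so (6.1) follows by induction.

Take $a_T=a_{i,T}(u)=E(X_i\xi_T\mid u)$ for $|T|=r-1$. Since $\xi_T$ does not involve $X_i$, (3.1) and (6.1) give
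$$\sum_Ta_T^2=E\Big(X_i\sum_Ta_T\xi_T\Bigm|u\Big)\le\tau\Big(\sum_Ta_T^2\Big)^{1/2}.$$
Hence $\sum_Ta_{i,T}(u)^2\le\tau^2$. Define
$$w_S=\min_{i\in S}E\,a_{i,S\setminus\{i\}}(u)^2.$$
Then $\sum_{S\ni i}w_S\le\tau^2$ for every $i$.

*Step 3: the remaining terms.* Fix $S$ with $|S|=r$, an index $i$ attaining this minimum, and $T=S\setminus\{i\}$. Keep $u$ fixed throughout this step. Expanding $\xi_T$ gives
$$m_S(\nu)=a_{i,T}(u)-\sum_{\emptyset\ne J\subseteq T}(-1)^{|J|}E\Big(\chi_{S\setminus J}(X)\prod_{j\in J}b_j\Big).\tag{6.2}$$
For $j\in T$, split the predecessors of $j$ into
$$G_j=\{l\notin S:u_l<u_j\},\qquad T_j=\{l\in T:u_l<u_j\}.$$
For $B\subseteq S$, write $m_B^{(j)}=E(\chi_B(X)\mid X_{G_j})$. Its absolute value is at most $\tau$ when $B\ne\emptyset$. Define $N'_S$ in the same way as $N_S$, with $\max_{j\in T}|m_B^{(j)}|$ in place of $\mu_B$.

Fourier expansion of the conditional distribution of $(X_{T_j},X_j)$ given $X_{G_j}$ yields
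$$b_j=\frac{\sum_{B\subseteq T_j}m^{(j)}_{B\cup\{j\}}\chi_B(X)}{1+\sum_{\emptyset\ne B\subseteq T_j}m_B^{(j)}\chi_B(X)}.$$
Since $2^r\tau\le1/2$, the reciprocal of the denominator has an absolutely convergent geometric expansion. Thus $b_j$ is a sum of terms
$$\pm\,m^{(j)}_{B_0\cup\{j\}}\,m^{(j)}_{B_1}\cdots m^{(j)}_{B_q}\,\chi_{B_0\triangle\cdots\triangle B_q}(X),\tag{6.3}$$
where $q\ge0$, all $B_l\subseteq T_j$, and $B_1,\dots,B_q$ are nonempty. There are at most $2^{r(q+1)}$ terms for each $q$.

Fix a nonempty $J\subseteq T$ and let $j^*$ be its last element. Choose one term (6.3), with $q=q_j$, for each $j\in J$. The product of their characters is $\chi_D$ for some $D\subseteq T_{j^*}$. Their coefficients are determined by $X_{G_{j^*}}$, because $G_j\subseteq G_{j^*}$. So, after multiplying by $\chi_{S\setminus J}$ and conditioning on $X_{G_{j^*}}$, we obtain the product of these coefficients and one further moment,
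$$m^{(j^*)}_{(S\setminus J)\triangle D}.$$

Every set indexing a moment in this product is a nonempty proper subset of $S$. Indeed, the sets in (6.3) omit $i$, while $(S\setminus J)\triangle D$ contains $i$ and omits $j^*$. The symmetric difference of all these sets is
$$J\triangle D\triangle(S\setminus J)\triangle D=S.$$
They therefore cover $S$, and some subfamily of at most $r$ of them also covers $S$. The factors in that subfamily have product at most $N'_S$ in absolute value, and each other factor is at most $\tau$. With $Q=\sum_jq_j$, the whole product is bounded by
$$N'_S\,\tau^{\max(Q-r,0)}\le N'_S\,2^{-(r+1)(Q-r)}.$$
Summing over the choices of terms gives
$$\Big|E\Big(\chi_{S\setminus J}\prod_{j\in J}b_j\Bigm|X_{G_{j^*}}\Big)\Big|\le N'_S\,2^{r(r+1)}\Big(\sum_{q\ge0}2^{r(q+1)-(r+1)q}\Big)^{|J|}\le C_rN'_S.$$
By (6.2) and Jensen's inequality, for almost every $u$,
$$m_S(\nu)^2\le2a_{i,T}(u)^2+C_rE\{(N'_S)^2\mid u\}.\tag{6.4}$$

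*Step 4: replacing $N'_S$ by $N_S$.* Average (6.4) conditionally on the event $\Omega$ that $u_j\le1/2$ for all $j\in T$. As $P(\Omega)=2^{1-r}$, the first term contributes at most $2^rw_S$.

Given $\Omega$, the $r-1$ thresholds $u_j$, $j\in T$, are independent and uniform on $[0,1/2]$, and are independent of $X$ and $(u_l)_{l\notin S}$. So $(X,(G_j)_{j\in T})$ given $\Omega$ has the same distribution as $(X,(R_l)_{l<r})$ given $S\subseteq I$. On the latter event, $m_B(\nu_l)=E(\chi_B\mid X_{R_l})$ for $B\subseteq S$. Hence
$$E\{(N'_S)^2\mid\Omega\}=E(N_S^2\mid S\subseteq I)\le2^rEN_S^2.$$
This proves (3.3). □

**Proof of Lemma 4.1.** We use Assouad's method, as applied to local privacy by Duchi et al. (2018). Put $l_i=\lfloor k_i/2\rfloor\ge k_i/3$. Retain $2l_i$ categories of question $i$ and label them as $X_i=(Y_i,W_i)\in[l_i]\times\{-1,1\}$. Unless stated otherwise, $X$ is uniform on the retained records.

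The conditional distribution $\nu$ of $W$ given $(Y,Z)$ belongs to $\mathcal K$. Define $e_S=Em_S(\nu)^2$, so that $e\in\mathcal E$.

Fix $A$, and put $M=\prod_{i\in A}l_i$ and $b=\prod_{i\in A}\min\{1,\gamma/l_i\}$. Then $M/b\ge9^{-|A|}\kappa_A$. By (2.1) and successive conditioning, $P(Y_A=y\mid Z)\le b$ for each of the $M$ values $y$. Let
$$g_y(Z)=E(\mathbf 1\{Y_A=y\}\chi_A(W)\mid Z).$$
The Cauchy–Schwarz inequality gives $g_y^2\le b\,E(\mathbf 1\{Y_A=y\}m_A(\nu)^2\mid Z)$. Therefore
$$\sum_yEg_y^2\le b\,e_A.\tag{6.5}$$

For $\sigma\in\{-1,1\}^M$ and $0<\delta\le1/2$, let $\pi_\sigma$ have density $1+\delta\sigma(Y_A)\chi_A(W)$ relative to the uniform distribution. The corresponding density of $Z$ is $1+\delta\sum_y\sigma(y)g_y(Z)\ge1/2$. If $\sigma,\sigma'$ differ only at $y$, the chi-square divergence between their response distributions is at most $8\delta^2Eg_y^2$. By Pinsker's inequality, the total variation distance for $n$ responses is at most $t_y=2\delta(nEg_y^2)^{1/2}$.

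The two tables differ by $2\delta/M$ in $\ell_1$ on the cells with $Y_A=y$. For any estimator, the two expected errors on those cells thus add to at least $(2\delta/M)(1-t_y)$. Averaging over $\sigma$, summing over $y$ and using (6.5), we get
$$R_n(P,A)\ge\delta\{1-2\delta(nbe_A/M)^{1/2}\}.$$
Taking $\delta=\frac14\min\{1,(M/(nbe_A))^{1/2}\}$ proves (4.1).

For an interactive survey with binary questions, let $\nu_t\in\mathcal K$ be proportional to $f_{z,t}$. Put $e_S=n^{-1}\sum_tEm_S(\nu_t)^2$, with expectations under uniform $\pi$. Then $e\in\mathcal E$ and $Em_A(\nu_t)=0$.

Under the alternative with density $1+\delta\chi_A$, the transcript has likelihood ratio $\prod_t\{1+\delta m_A(\nu_t)\}$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence of the null transcript distribution from the alternative is at most $n\delta^2e_A$. Take $\delta=\frac12\min\{1,(ne_A)^{-1/2}\}$. The total variation distance is then at most $1/2$, and the tables are at $\ell_1$ distance $\delta$, so the minimax risk is at least $\delta/4$. As $\kappa_A\le4^{|A|}$, (4.1) follows. □

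**Proof of Lemma 4.3.** Write $\pi=2^{-d}(1+\sum_{S\ne\emptyset}\theta_S\chi_S)$. Give the $\theta_S$ independent cosine-squared priors on $[-\delta,\delta]$, each with Fisher information at most $10/\delta^2$. Take $\delta=n^{-1/3}$, with $n$ large enough that $2^d\delta<1$.

With $\nu_t\propto f_{z,t}$, the score for $\theta_S$ is
$$\sum_{t=1}^n\frac{m_S(\nu_t)}{1+\sum_{B\ne\emptyset}\theta_Bm_B(\nu_t)}.$$
Its summands are orthogonal. To see this, give each respondent a separate parameter and differentiate the identity $\sum_zP(z)=1$ once in the parameters of each of two respondents. The prior average of the Fisher information for $\theta_S$ is consequently at most $ne_S(1-2^d\delta)^{-2}$. Here $e_S=n^{-1}\sum_tEm_S(\nu_t)^2$, with the expectation now including the prior, and $e\in\mathcal E$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error from below by the reciprocal of the sum of the average Fisher information and the information of the prior. Apply it given the other coordinates of $\theta$, and then use Jensen's inequality, to obtain
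$$nE(\hat\theta_S-\theta_S)^2\ge\{e_S(1-2^d\delta)^{-2}+10n^{-1/3}\}^{-1}.$$
Sum over nonempty $S\subseteq A$, using (4.3), and average over $|A|=r$. The average of $e_S$ over sets of size $s$ is at most $\bar e_s$. Jensen's inequality and $n\to\infty$ give the bound on $V^*$. Under separate randomization, $e_S=\tau^{2|S|}$, which gives the bound on $V_{\rm sep}$. □

**Proof of Lemma 4.4.** Let $X,X'$ be independent with distribution $\nu\in\mathcal K$, and put $D_i=X_iX'_i$. (Inner products of two such vectors were studied in a privacy setting by McGregor et al., 2010.) Then $m_S(\nu)^2=E\chi_S(D)$. Conditioning on the other coordinates of both vectors gives
$$|E(D_i\mid D_j,\ j\ne i)|\le\tau^2.\tag{6.6}$$

For $0\le\lambda\le1$, we have $|\lambda+D_i|=1+\lambda D_i$. Successive use of (6.6) therefore shows that
$$\max\Big\{\sum_S\lambda^{|S|}m_S(\nu)^2,\ \sum_S\lambda^{d-|S|}m_S(\nu)^2\Big\}\le E\prod_i(1+\lambda D_i)\le(1+\lambda\tau^2)^d.$$
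For $s\le pd$, use the first sum with $\lambda=s/\{(d-s)\tau^2\}$. For $pd\le s\le(1-p)d$, use $\lambda=1$. For larger $s$, use the second sum with $\lambda=(d-s)/(s\tau^2)$. In each case, with $0^0=1$,
$$\binom ds\Big(\frac sd\Big)^s\Big(1-\frac sd\Big)^{d-s}\bar e_s\le M_s.$$
The coefficient on the left is a modal binomial probability, and so is at least $1/(d+1)$. This proves the first assertion.

For the second, put $O=\sum_iD_i$. We have $\sum_{|S|=s}\chi_S(D)=K_s(O)$, where the Krawtchouk polynomials satisfy $K_0=1$, $K_1(o)=o$ and
$$oK_s(o)=(s+1)K_{s+1}(o)+(d-s+1)K_{s-1}(o).$$
Thus $s!K_s$ is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\{j(d-j+1)\}^{1/2}$, $1\le j<s$. Its zeros are real, symmetric about zero, and contained in $[-\zeta,\zeta]$, where $\zeta=2\sqrt{sd}$. It follows that $\phi(o)=K_s(o)\mathbf 1\{o>\zeta\}$ is nonnegative and nondecreasing, and that
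$$\phi(o)-\phi(-o)-\zeta^s/s!\le K_s(o)\le\phi(|o|)+\zeta^s/s!.\tag{6.7}$$

Let $O^*$ be a sum of $d$ independent signs with mean $\tau^2$, and put $\Gamma=(1+\tau^2)/(1-\tau^2)$. Let $q(o)$ be the average of $P(D=x)$ over vectors $x$ with sum $o$. By (6.6) and averaging over neighboring pairs, $q(o\pm2)\le\Gamma q(o)$. For the independent signs, the corresponding average increases by exactly the factor $\Gamma$ when $o$ increases by 2. Hence $P(|O|=o)/P(O^*=o)$ is nonincreasing over the possible values $o>0$. This likelihood ratio ordering gives
$$E\phi(|O|)\le E\phi(O^*)/P(O^*>0).\tag{6.8}$$

Also, $P(O^*=-o)=\Gamma^{-o}P(O^*=o)$ and $EK_s(O^*)=\binom ds\tau^{2s}$. The left inequality in (6.7) then yields
$$(1-\Gamma^{-\zeta})E\phi(O^*)\le\binom ds\tau^{2s}+\frac{\zeta^s}{s!}.\tag{6.9}$$
Finally,
$$\frac{\zeta^s/s!}{\binom ds\tau^{2s}}\le\Big\{\frac{2\sqrt{sd}}{(d-s)\tau^2}\Big\}^s.$$
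For $s\le\tau^4d/25$, the expression in braces is at most $5/12$, and it tends to zero for each fixed $s$. So the right side tends to zero uniformly over this range. Since $P(O^*>0)\to1$ and $\Gamma^{-\zeta}\to0$ uniformly, (6.7)–(6.9) give $EK_s(O)\le(1+o(1))\binom ds\tau^{2s}$, uniformly in $s$ and $\nu$. □
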